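# Convex Semi-Infinite Optimization over Parameter Spaces of Markov Type 2: Dimension-Free Lipschitz Selections of ε-Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex programs in a Hilbert space with arbitrarily many constraints. The data are Lipschitz, in the uniform norm, with respect to a parameter from a metric space of Markov type 2, for instance a Hilbert space. Under a uniform Slater condition, and if the ε-solution sets have diameter at most $D$, we prove that feasible ε-optimal points can be selected with a Lipschitz constant of order $D/\varepsilon$. No uniqueness, smoothness or nondegeneracy is assumed, and the bound does not involve the number of variables or constraints. If the exact solution map is Lipschitz and its values have bounded diameters, it has a selection with modulus of continuity $O(d\sqrt{\log(1/d)})$. A two-parameter example shows that a power of the logarithm is needed. Among Banach lattices, the parameter spaces that allow dimension-free Lipschitz selections of ε-solutions are exactly those of type 2. For linear programs on the unit ball of $\mathbb R^n$ with index set $T$, normalized cost and fixed Slater margin, the best constant under uniform perturbation of all data has order $\sqrt{\min\{n,\log|T|\}}/\varepsilon$.

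**Keywords** Convex programming · Semi-infinite optimization · Lipschitz selection · Approximate solutions · Markov type

## 1 Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Banach space $X$, let $T$ be any index set, and let $(P,d)$ be a metric space. For $p\in P$ and $t\in T$, let $f_p,g_{p,t}:\Omega\to\mathbb R$ be convex and lower semicontinuous. We study the problems

$$(\mathrm{CSI})_p:\quad \min f_p(x)\quad\text{subject to } x\in\mathcal C(p):=\{x\in\Omega\mid g_{p,t}(x)\le0\ \ \forall t\in T\}.$$

Write $\operatorname{val}(p)$ for the optimal value, and put

$$\mathcal S_\varepsilon(p):=\{x\in\mathcal C(p)\mid f_p(x)\le \operatorname{val}(p)+\varepsilon\},\qquad \mathcal S:=\mathcal S_0,\qquad D_\varepsilon:=\sup_{p\in P}\operatorname{diam}\mathcal S_\varepsilon(p).$$

We use two assumptions on the data.

**(A1)** $|f_p(x)-f_q(x)|\le d(p,q)$ and $|g_{p,t}(x)-g_{q,t}(x)|\le d(p,q)$ for all $p,q\in P$, $x\in\Omega$ and $t\in T$.

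**(A2)** There are $\sigma,V>0$ such that each $p\in P$ admits a point $\hat x_p\in\Omega$ with $g_{p,t}(\hat x_p)\le-\sigma$ for all $t\in T$ and $f_p(\hat x_p)\le\operatorname{val}(p)+V$.

Assumption (A1) allows general convex function perturbations, since it controls function values and not subgradients. Assumption (A2) is a uniform Slater condition.

A basic question of stability theory is whether the decision can be made to depend on the data in a Lipschitz way. For $X=\mathbb R^n$, Cánovas et al. [6] proved the pseudo-Lipschitz property of $\mathcal S$ under canonical perturbations, and Huy and Yao [11] extended it to convex function perturbations. Both results assume the extended Nürnberger condition, under which every Karush–Kuhn–Tucker representation involves at least $n$ constraints. Recent criteria and moduli for related solution maps can be found in [5, 10]. Some regularity is unavoidable in such results, because exact solutions can jump.

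For $\varepsilon>0$, the sets $\mathcal S_\varepsilon(p)$ move with a Lipschitz constant of order $D_\varepsilon/\varepsilon$ without such regularity. This goes back to Attouch and Wets [2]; see [7] for the linear semi-infinite case. One still has to choose a point from each set, and the usual ways of doing so lose something.

- Tikhonov regularization is dimension-free, but in general it is only Hölder continuous of order $1/2$.
- The Steiner point multiplies the Lipschitz constant by a factor of order $\sqrt n$. In infinite dimensions there is no Lipschitz selector for all bounded closed convex sets [4, 19].
- Mollification in $p$ gives constants that depend on the number of parameters.
- The selection theorem of Fefferman and Shvartsman [9] has constants that depend on the dimension of the sets.

We show that these losses can be avoided when $P$ has Markov type 2, a class of spaces that includes all subsets of Hilbert spaces. For Hilbert $X$, our results are the following.

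1. Under (A1) and (A2), if $0<\varepsilon\le V$ and $D_\varepsilon<\infty$, then $\mathcal S_\varepsilon$ has a selection with Lipschitz constant $21M(2+V/\sigma)D_\varepsilon/\varepsilon$. Here $M$ is the Markov type constant of $P$, which is 1 for a Hilbert space (Theorem 3.1).
2. If $\mathcal S$ is Lipschitz and $D_0<\infty$, then $\mathcal S$ has a selection that is Lipschitz up to the square root of a logarithm (Theorem 3.2). A Lipschitz selection may fail to exist, even for $P=\mathbb R^2$ (Theorem 3.3).
3. A Banach space of parameters must have type 2 for a dimension-free bound as in item 1 to hold. For Banach lattices this is also sufficient (Theorem 3.4).

The method comes from Lipschitz extension theory. We use Ball's duality with Markov chains [3] and the martingale argument of Mendel and Naor [14]. The new ingredient is a convex constraint at every point of $P$: the multipliers of these constraints become the stationary distribution of the chain. We are not aware of earlier versions of items 1–3.

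Section 2 collects definitions and lemmas. The selection theorems and their limits are in Sect. 3. In Sect. 4 we find the optimal order of the Lipschitz constant for linear semi-infinite programs.

## 2 Preliminaries and Auxiliary Results

**Definition 2.1** Let $F:P\rightrightarrows X$.

(i) A *selection* of $F$ is a map $s$ with $s(p)\in F(p)$ for all $p$.

(ii) $F$ is *$\ell$-Lipschitz* if its values are nonempty and $\operatorname{dist}(x,F(q))\le\ell d(p,q)$ for all $p,q\in P$ and $x\in F(p)$.

(iii) $F$ is *pseudo-Lipschitz* at $(p^0,x^0)\in\operatorname{gph}F$ if this inequality holds, with some $\ell$, for $p,q$ near $p^0$ and $x\in F(p)$ near $x^0$.

**Definition 2.2** [3] The space $P$ has *Markov type 2 with constant* $M\ge1$ if

$$\mathbb E\,d(Z_j,Z_0)^2\le M^2j\;\mathbb E\,d(Z_1,Z_0)^2\qquad(j\ge1)\tag{1}$$

whenever $(Z_j)$ is the image in $P$ of a stationary reversible Markov chain with finitely many states.

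This property passes to subsets. A bi-Lipschitz change of metric multiplies $M$ by at most its distortion. One can take:

- $M=1$ for Hilbert spaces [3];
- $M=4\sqrt{r-1}$ for $L^r$ with $2\le r<\infty$, and some finite $M$ for every Banach space with modulus of smoothness of power type 2 [16];
- $M=1+\sqrt2$ for Alexandrov spaces of nonnegative curvature [17], which include the quadratic Wasserstein space over $\mathbb R^m$ [1].

**Definition 2.3** The space $X$ is *2-uniformly convex with constant* $K$ if every finitely valued random vector $\xi$ in $X$ satisfies

$$\|\mathbb E\xi\|^2+K^{-2}\,\mathbb E\|\xi-\mathbb E\xi\|^2\le\mathbb E\|\xi\|^2.\tag{2}$$

Hilbert spaces satisfy (2) with $K=1$, and $L^r$ satisfies it with a finite $K$ for $1<r\le2$ [3]. Such spaces are uniformly convex and hence reflexive.

**Lemma 2.1** *Assume (A1) and (A2), let $0<\varepsilon\le V$, and suppose $D_\varepsilon<\infty$. Put $\kappa:=2+V/\sigma$ and $\rho:=\varepsilon/(3\kappa)$. There is a map $u:P\to\Omega$ such that:*

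(i) *a convex combination $\sum_i\nu_iu(q_i)$ belongs to $\mathcal S_\varepsilon(p)$ whenever $\sum_i\nu_id(p,q_i)\le\rho$;*

(ii) *$\|u(p)-u(q)\|\le D_\varepsilon\max\{1,d(p,q)/\rho\}$ for all $p,q$.*

*Moreover, $\mathcal S_\varepsilon$ is $(D_\varepsilon/\rho)$-Lipschitz.*

*Proof* Put $\mu:=V/\sigma$ and $d:=d(p,q)$. If $x\in\mathcal C(q)$, then $(\sigma x+d\hat x_p)/(\sigma+d)\in\mathcal C(p)$. Convexity of $f_p$ gives

$$(\sigma+d)\operatorname{val}(p)\le\sigma(f_q(x)+d)+d(\operatorname{val}(p)+V).$$

Thus $\operatorname{val}(p)\le\operatorname{val}(q)+(1+\mu)d$. The convex functions

$$\varphi_p:=\max\Big\{f_p-\operatorname{val}(p)-\varepsilon,\ \mu\sup_{t\in T}g_{p,t}\Big\}$$

therefore satisfy $\varphi_p\le\varphi_q+\kappa d$, and $\mathcal S_\varepsilon(p)=\{x\in\Omega\mid\varphi_p(x)\le0\}$.

Choose $x_p\in\mathcal S_{\varepsilon/3}(p)$, and set $u(p):=(1-\lambda)x_p+\lambda\hat x_p$ with $\lambda:=\varepsilon/(3V)$. Then $\varphi_p(u(p))\le-\varepsilon/3=-\kappa\rho$. Hence $\varphi_p(u(q))\le\kappa(d(p,q)-\rho)$, and (i) follows by convexity. Applying (i) to $u(p)$ and to $u(p)+\min\{1,\rho/d\}(u(q)-u(p))$ gives (ii).

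Finally, let $x\in\mathcal S_\varepsilon(q)$ and $z:=(\rho x+d\,u(p))/(\rho+d)$. Then $\varphi_p(z)\le0$ and $\|x-z\|=(d/\rho)\|z-u(p)\|\le D_\varepsilon d/\rho$. □

Two of our lower bounds use a standard averaging argument on the cube. For $\xi\in\{-1,1\}^k$, let $\xi^i$ be $\xi$ with its $i$th sign reversed.

**Lemma 2.2** *Let $s:\{-1,1\}^k\to\mathbb R^k$ satisfy $\|s(\xi)-\xi/\sqrt k\|_1\le\sqrt k/2$ for all $\xi$. Then $\|s(\xi)-s(\xi^i)\|_2\ge1/\sqrt k$ for some $\xi$ and $i$.*

*Proof* The average of $\xi_is_i(\xi)$ over $\xi$ and $i$ is at least $1/(2\sqrt k)$. The average of $\xi_i(s_i(\xi)-s_i(\xi^i))$ is twice as large. □

## 3 Lipschitz Selections of the Solution Maps

For an arbitrary map $u:P\to X$ and $\rho>0$, let $U_\rho(p)$ be the closure of the set of finite convex combinations

$$\sum_i\nu_iu(q_i)\qquad\text{with}\qquad\sum_i\nu_id(p,q_i)^2\le\rho^2 .$$

This set is closed and convex. The next proposition plays the role of mollification. Its averaging weights are allowed to depend on $u$, and no dimension enters the estimate.

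**Proposition 3.1** *Let $P$ have Markov type 2 with constant $M$, let $u:P\to X$, and let $r\ge0$ and $\rho>0$.*

(a) *Suppose that $X$ satisfies (2) and that $\|u(p)-u(q)\|\le r(1+d(p,q)/\rho)$ for all $p,q$. Then $U_\rho$ has a selection with Lipschitz constant $\Lambda:=7KMr/\rho$.*

(b) *Suppose that $X$ is a Hilbert space and that $\sup_p\|u(p)-s_0(p)\|\le r$ for some $L$-Lipschitz map $s_0$. Then $U_\rho$ has a selection $s$ with Lipschitz constant $\Lambda:=(L^2+2M^2r^2/\rho^2)^{1/2}$. It satisfies $\sup_p\|s(p)-s_0(p)\|\le r+L\rho$.*

*Proof* **Step 1: reduction to finite sets.** In case (a), $U_\rho(p)$ lies within distance $2r$ of $u(p)$. In case (b), it lies within distance $r+L\rho$ of $s_0(p)$, which also gives the last assertion. So $U_\rho(p)$ is weakly compact in both cases. Each condition $\|s(p)-s(q)\|\le\Lambda d(p,q)$ defines a closed subset of $\prod_pU_\rho(p)$ for the product of the weak topologies. By Tychonoff's theorem, it suffices to treat $P=\{p_1,\dots,p_N\}$ with $N\ge2$.

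Write $d_{ik}:=d(p_i,p_k)$ and regard $u$ as an element of $X^N$. We seek a stochastic matrix $B$ such that

$$\|(Bu)_i-(Bu)_k\|^2\le\Lambda^2d_{ik}^2,\qquad\sum_lB_{il}d_{il}^2\le\rho^2\qquad\text{for all }i,k.\tag{3}$$

**Step 2: multipliers.** The inequalities (3) are convex in $B$, and the stochastic matrices form a compact convex set. Suppose that (3) has no solution. The minimax theorem gives weights $w_{ik}=w_{ki}\ge0$ and $\pi_i\ge0$ such that

$$\min_B\Big[\sum_{i\ne k}w_{ik}\big(\|(Bu)_i-(Bu)_k\|^2-\Lambda^2d_{ik}^2\big)+\sum_i\pi_i\Big(\sum_lB_{il}d_{il}^2-\rho^2\Big)\Big]>0.\tag{4}$$

After a small perturbation and a rescaling, all weights are positive and $\sum_i\pi_i=1$.

For small $h>0$, define a stochastic matrix $A$ by $A_{ik}:=hw_{ik}/\pi_i$ for $i\ne k$. It is reversible with respect to $\pi$. Let $(Z_j)$ be the corresponding stationary chain, and put

$$\delta^2:=\sum_{i,k}\pi_iA_{ik}d_{ik}^2,\qquad\mathcal E(y):=\sum_{i,k}\pi_iA_{ik}\|y_i-y_k\|^2\quad(y\in X^N).$$

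Take $h$ so small that $A_{ii}\ge1/2$ for all $i$ and $M\delta\le\rho$. Then $m:=\lfloor\rho^2/(M\delta)^2\rfloor$ satisfies $1/m\le2M^2\delta^2/\rho^2$. By (1),

$$\mathbb E\,d(Z_j,Z_0)^2\le\rho^2\qquad(0\le j\le m).\tag{5}$$

Hence the second sum in (4) is nonpositive for $B=A^j$ with $0\le j\le m$. The first sum equals $(\mathcal E(A^ju)-\Lambda^2\delta^2)/h$. To contradict (4), it remains to find such a $j$ with $\mathcal E(A^ju)\le\Lambda^2\delta^2$.

**Step 3: case (a).** Put $\mathcal V(y):=\sum_{i,k}\pi_iA_{ik}\|y_k-(Ay)_i\|^2$. Since $A_{ii}\ge1/2$, we have $\sum_i\pi_i\|y_i-(Ay)_i\|^2\le2\mathcal V(y)$. The triangle inequality gives $\mathcal E(y)\le(1+\sqrt2)^2\mathcal V(y)\le6\mathcal V(y)$.

The vectors $\xi_j:=(A^{m-j}u)(Z_j)-u(Z_0)$, $0\le j\le m$, form a martingale, and $\mathbb E\|\xi_{j+1}-\xi_j\|^2=\mathcal V(A^{m-j-1}u)$. Apply (2) conditionally at each step and add the results. With (5), this yields

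$$\sum_{j=0}^{m-1}\mathcal V(A^ju)\le K^2\,\mathbb E\|u(Z_m)-u(Z_0)\|^2\le4K^2r^2 .$$

So some $j<m$ satisfies $\mathcal E(A^ju)\le24K^2r^2/m\le48K^2M^2r^2\delta^2/\rho^2\le\Lambda^2\delta^2$.

**Step 4: case (b).** The matrix $A$ is self-adjoint on $L^2(\pi)$ with eigenvalues in $[0,1]$, and $\mathcal E(y)=2\langle y,(I-A)y\rangle$ in $L^2(\pi;X)$. For $0\le\lambda<1$ and $a,e\in X$,

$$\lambda^{2m}\|a+e\|^2\le\|a\|^2+\frac{\lambda^{2m}}{1-\lambda^{2m}}\|e\|^2,\qquad\frac{2(1-\lambda)\lambda^{2m}}{1-\lambda^{2m}}\le\frac1m .$$

Expand $s_0$ and $u-s_0$ in an orthonormal eigenbasis of $A$, and apply these inequalities to the coefficients. The eigenvalue 1 contributes nothing to $\mathcal E$. We obtain

$$\mathcal E(A^mu)\le\mathcal E(s_0)+r^2/m\le(L^2+2M^2r^2/\rho^2)\delta^2=\Lambda^2\delta^2.\qquad\square$$

Our first main result follows.

**Theorem 3.1** *Let $P$ have Markov type 2 with constant $M$, and let $X$ be 2-uniformly convex with constant $K$. Assume (A1) and (A2). If $0<\varepsilon\le V$ and $D_\varepsilon<\infty$, then $\mathcal S_\varepsilon$ has a selection $s$ such that*

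$$\|s(p)-s(q)\|\le21\,KM\Big(2+\frac V\sigma\Big)\frac{D_\varepsilon}{\varepsilon}\,d(p,q)\qquad\text{for all }p,q\in P.$$

*Proof* Take $u$ and $\rho$ from Lemma 2.1. Part (i) of that lemma, the Cauchy–Schwarz inequality and the closedness of $\mathcal S_\varepsilon(p)$ give $U_\rho(p)\subset\mathcal S_\varepsilon(p)$. By part (ii), Proposition 3.1(a) applies with $r=D_\varepsilon$. □

When $X$ and the parameter space are Hilbert spaces, the constant is seven times the bound that Lemma 2.1 gives for the multifunction itself. It is $O(1/\varepsilon)$ for bounded $\Omega$, $O(\varepsilon^{-1/2})$ under uniform quadratic growth at unique minimizers, and $O(1)$ for uniformly sharp unique minimizers.

**Example 3.1** Let $\Omega=[-1,1]$, with no constraints. For $f_p(x)=px$, every selection of $\mathcal S_\varepsilon$ satisfies $s(2\varepsilon)\le-1/2$ and $s(-2\varepsilon)\ge1/2$. So the order $1/\varepsilon$ cannot be improved.

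Now let $f_p(x)=\max\{x^2,\,2p-\sqrt p\,x\}$ for $0\le p\le1/4$. The second term is active exactly on $[-2\sqrt p,\sqrt p]$, and (A1) holds with $d(p,q)=3|p-q|$. For $0\le\alpha<1/2$, the minimizer of $f_p(x)+\alpha x^2$ is $\sqrt p$. Thus neither exact minimization nor Tikhonov regularization gives a Lipschitz selection here.

**Example 3.2** Let $\Omega$ be a bounded closed convex subset of a Hilbert space. Consider the stochastic program with

$$f_p(x)=\int f(x,\omega)\,dp(\omega),\qquad g_{p,t}(x)=\int g_t(x,\omega)\,dp(\omega),$$

where the integrands are continuous and convex in $x$ and 1-Lipschitz in $\omega\in\mathbb R^m$. Let $P$ be a set of distributions with finite second moments on which (A2) holds. Then (A1) holds for the quadratic Wasserstein distance. Theorem 3.1 gives a feasible ε-optimal decision that is Lipschitz in the distribution, with a constant independent of $m$, $T$ and $\dim X$.

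We turn to exact solutions. In Proposition 3.1(b) the *squares* of the Lipschitz constants add up, and this makes an iteration possible.

**Theorem 3.2** *Let $P$ have Markov type 2 with constant $M$, and let $X$ be a Hilbert space. Let $F:P\rightrightarrows X$ be $\ell$-Lipschitz, with closed convex values of diameter at most $D$, where $\ell,D>0$. Then $F$ has a selection $s$ such that, for $p\ne q$,*

$$\|s(p)-s(q)\|\le57\,M\ell\,d(p,q)\sqrt{\log_2\Big(2+\frac{D}{\ell\,d(p,q)}\Big)}.\tag{6}$$

*Proof* Rescale $d$ so that $\ell=1$. Put $r_k:=2^{-k}D$ and $L_k:=M\sqrt{49+8k}$. If $u$ is a selection of $F$, then every point of $U_\rho(p)$ is within distance $\rho$ of $F(p)$, because $\operatorname{dist}(\cdot,F(p))$ is convex.

We construct $L_k$-Lipschitz maps $s_k$ with $\operatorname{dist}(s_k(p),F(p))\le r_k$. Any selection $u$ satisfies $\|u(p)-u(q)\|\le D+d(p,q)$, so Proposition 3.1(a) with $r=\rho=D$ provides $s_0$. Given $s_k$, let $u(p)$ be the projection of $s_k(p)$ onto $F(p)$. Proposition 3.1(b) with $r=r_k$ and $\rho=r_{k+1}$ provides $s_{k+1}$, since $L_k^2+8M^2=L_{k+1}^2$. It also gives

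$$\|s_{k+1}(p)-s_k(p)\|\le r_k+L_kr_k/2\le L_kr_k.$$

Hence $s_k$ converges uniformly to a selection $s$ of $F$. Since $L_{k+i}\le(1+4i/49)L_k$, we have $\|s(p)-s_k(p)\|\le3L_kr_k$.

Let $k\ge0$ be the least integer with $r_k\le d(p,q)$. Then $\|s(p)-s(q)\|\le7L_kd(p,q)$, and $49+8k\le65\log_2(2+D/d(p,q))$. This proves (6). □

**Corollary 3.1** *Let $P$ and $X$ be as in Theorem 3.2. If $\mathcal S$ is pseudo-Lipschitz at $(p^0,x^0)$ with constant $\ell$, then on a neighborhood of $p^0$ it has a selection satisfying (6), with $4\ell$ in place of $\ell$ and with some $D>0$.*

*Proof* Let $W$ be a sufficiently small closed ball with center $x^0$ and radius $r$, and put $F(p):=\mathcal S(p)\cap W$. For $q$ near $p^0$, there is $z\in\mathcal S(q)$ with $\|z-x^0\|\le r/2$. For $p$ near $p^0$ and $x\in F(p)$, there is $y\in\mathcal S(q)$ with $\|y-x\|\le\eta:=\ell d(p,q)$. The point $(ry+2\eta z)/(r+2\eta)$ belongs to $F(q)$ and is within $4\eta$ of $x$. Apply Theorem 3.2 to $F$. □

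For a parameter in a compact interval, Moreau's sweeping process [15] gives a Lipschitz selection. The next theorem shows that this fails for two parameters, even when the minima are uniformly weak sharp. Its proof uses the fact that a Lipschitz curve is nearly straight at most scales, an idea familiar from Jones [12].

**Theorem 3.3** *There is a 1-Lipschitz multifunction $F:\mathbb R^2\rightrightarrows\ell_2$, with closed convex values in the unit ball, that has the following property. For no disc, no $C>0$ and no $0\le\theta<1/8$ does $F$ have a selection on that disc satisfying*

$$\|s(p)-s(q)\|\le C|p-q|\log^\theta(2+1/|p-q|).\tag{7}$$

*In particular, the unconstrained programs with $f_p:=\operatorname{dist}(\cdot,F(p))$ satisfy (A1) and have the Lipschitz solution map $\mathcal S=F$, but no selection of $\mathcal S$ is Lipschitz near any point.*

*Proof* Write $\mathbb B(p,r)$ for open discs in $\mathbb R^2$. Fix an integer $N\ge4$, and put $m:=N^4$ and $r_k:=m^{-k}$ for $1\le k\le m$. We first construct a multifunction $F_N$ with values in the Hilbert space $L^2(\mathbb R^2)^m$.

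**Step 1: tubes.** Let $\chi(z):=\min\{1,(4-|z|)_+\}$. For $p,v\in\mathbb R^2$ with $|v|\le1$, define $\Psi(p,v)\in L^2(\mathbb R^2)$ by

$$\Psi(p,v)(z):=\max_{j\in\mathbb Z}\,(1-|j|/N)_+\,\chi(z-p-jv).$$

This function takes values in $[0,1]$, equals 1 on $\mathbb B(p,3)$ and vanishes outside $\mathbb B(p,N+4)$. Its support has area at most $16N+16\pi\le67N$. Replacing $p$ by $p+v$ changes it pointwise by at most $1/N$. Replacing $v$ by $v'$ changes it pointwise by at most $N|v-v'|$. Therefore

$$\|\Psi(p+v,v)-\Psi(p,v')\|^2\le288\,\big(N^{-1}+N^3|v-v'|^2\big).\tag{8}$$

**Step 2: a square function estimate.** Call $\gamma:\mathbb R\to\mathbb R^2$ a *path* if it is 1-Lipschitz and $\gamma(\tau)=0$ for $\tau\le0$. The intervals $J_{k,i}:=[ir_k,(i+1)r_k[$, $i\in\mathbb Z$, will be said to have level $k$. For a path $\gamma$, put

$$v_{k,i}:=\frac{\gamma(ir_k)-\gamma((i-1)r_k)}{r_k},\qquad z_{k,i}:=r_k\Psi\Big(\frac{\gamma(ir_k)}{r_k},v_{k,i}\Big).$$

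For $\tau\in J_{k,i}$, let $a_k(\tau):=\|z_{k,i}-z_{k,i-1}\|/r_k$ and $b_k(\tau):=|v_{k,i}-v_{k,i-1}|\le2$. By (8), $a_k^2\le288(N^{-1}+N^3b_k^2)$. We claim that every interval $J$ of level $k$ satisfies

$$\int_J\sum_{l=k}^ma_l^2\le\Gamma|J|,\qquad\text{where }\Gamma:=4896N^3.\tag{9}$$

Let $w_l(\tau)$ be the average of $\gamma'$ over the level-$l$ interval containing $\tau$, and put $\Delta_l:=w_l-w_{l-1}$. The functions $\Delta_l$, $l>k$, are orthogonal martingale differences on $J$, so $\sum_{l>k}\int_J|\Delta_l|^2\le|J|$.

We have $b_l(\tau)=|w_l(\tau-r_l)-w_l(\tau-2r_l)|$. Let $l>k$. Outside a fraction $2/m$ of $J$, the points $\tau$ and $\tau-2r_l$ lie in the same interval of level $l-1$. For such $\tau$,

$$b_l(\tau)^2\le2|\Delta_l(\tau-r_l)|^2+2|\Delta_l(\tau-2r_l)|^2 .$$

It follows that $\int_Jb_l^2\le4\int_J|\Delta_l|^2+8|J|/m$. Summing over $l>k$ and using $b_k^2\le4$, we get $\int_J\sum_{l\ge k}b_l^2\le16|J|$. Since $288(m/N+16N^3)=\Gamma$, claim (9) follows.

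**Step 3: following a path with bounded speed.** Say that level $k$ is *free* at time $\tau$ if $\sum_{l\ge k}a_l(\tau)^2\le2\Gamma$. By (9), level $k$ is free during at least half of each $J_{k,i}$.

Define $x^\gamma(\tau)=(x_1(\tau),\dots,x_m(\tau))$ as follows. On $J_{k,i}$, the component $x_k$ starts at $z_{k,i-1}$ and travels along the segment to $z_{k,i}$. It moves with speed $2a_k$ while level $k$ is free, rests otherwise, and stops on arrival. The segment has length $a_kr_k$, so $x_k$ arrives by the end of $J_{k,i}$. Hence $x^\gamma$ is continuous and piecewise affine.

At any time, the definition of the smallest free level shows that the squared speed of $x^\gamma$ is at most $8\Gamma$. So $x^\gamma$ is Lipschitz with constant $\ell_N:=200N^{3/2}$. Moreover, $x^\gamma(\tau)$ depends only on the restriction of $\gamma$ to $]-\infty,\tau]$. Put

$$F_N(p):=\operatorname{cl}\operatorname{co}\{x^\gamma(\tau)\mid\gamma\text{ is a path},\ \tau\ge0,\ \gamma(\tau)=p\}.$$

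A path that is at $p$ at time $\tau$ can be continued to reach $q$ at time $\tau+|p-q|$, without changing $x^\gamma(\tau)$. Hence $F_N$ is $\ell_N$-Lipschitz. Its values lie in the unit ball, because $67N\sum_kr_k^2\le1$.

For $\tau\in J_{k,i}$, both $\gamma((i-1)r_k)$ and $\gamma(ir_k)$ are within $2r_k$ of $\gamma(\tau)$. Consequently every $x\in F_N(p)$ satisfies, almost everywhere,

$$x_k=r_k\ \text{ on }\mathbb B(p/r_k,1),\qquad x_k=0\ \text{ outside }\mathbb B(p/r_k,N+6).\tag{10}$$

**Step 4: a lower bound for selections.** Let $s$ be a continuous selection of $F_N$ on $\mathbb B(p^0,2R)$, and suppose $(N+7)r_1\le R/2$. Put $h:=r_m/2$ and $\omega:=\sup_{|p-q|\le h}\|s(p)-s(q)\|$. Let $\tilde s$ be the convolution of $s$ with a standard mollifier of radius $h$. On $Q:=\mathbb B(p^0,R)$ it is smooth, and $\|\nabla\tilde s\|\le C_0\omega/h$, where the norm is the Hilbert–Schmidt norm and $C_0$ is an absolute constant.

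Each component $\tilde s_k$ belongs to $H^1(Q;L^2(\mathbb R^2))=L^2(\mathbb R^2;H^1(Q))$. By (10), for almost every $z$ the function $p\mapsto\tilde s_k(p)(z)$ equals $r_k$ on $\mathbb B(r_kz,r_k/2)$ and vanishes outside $\mathbb B(r_kz,(N+7)r_k)$.

If $|r_kz-p^0|<R/2$, both discs lie in $Q$. The formula for the capacity of an annulus then shows that this function has Dirichlet integral at least $2\pi r_k^2/\log(2N+14)$. Such $z$ form a set of measure $|Q|/(4r_k^2)$. Integrating over $z$ and summing over $k$ gives

$$\Big(\frac{C_0\omega}{h}\Big)^2\ge\frac1{|Q|}\int_Q\|\nabla\tilde s\|^2\ge\frac{\pi N^4}{2\log(2N+14)}.\tag{11}$$

**Step 5: assembling the example.** Let $N_j:=2^{2^j}$. In the Hilbert direct sum of the spaces above, which is separable, define

$$F(p):=\prod_{j\ge1}2^{-j}\ell_{N_j}^{-1}F_{N_j}(p).$$

This multifunction is 1-Lipschitz and has closed convex values in the unit ball.

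Suppose that a selection satisfies (7) on a disc. For $N=N_j$, its $j$th component multiplied by $2^j\ell_N$ is a selection of $F_N$. Since $2^j=\log_2N$ and $1/h=2m^m$, that selection has

$$\omega/h=O\big(N^{3/2+4\theta}(\log N)^{1+\theta}\big).$$

If $\theta<1/8$, this contradicts (11) for large $j$. □

It remains to examine the assumption on $P$. Recall that a Banach space $Y$ has *type 2* if $\mathbb E\|\sum\xi_iy_i\|^2\le C\sum\|y_i\|^2$ for some $C$ and all finite families $y_i\in Y$, where the $\xi_i$ are independent random signs. It has *cotype 2* if the reverse inequality holds with some positive constant.

We use two known facts. Cotype 2 may equivalently be defined with standard Gaussian variables [8, Chap. 12]. By Pisier's theorem, if $Y^*$ has cotype 2 and $Y$ does not contain 2-isomorphic copies of $\ell_1^k$ for all $k$, then $Y$ has type 2 ([18]; see [8, Chap. 13]).

**Theorem 3.4** *For a Banach space $Y$, consider the following property.*

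**(L)** *There is $L>0$ such that, for every $n$, every $P\subset Y$, every unconstrained family satisfying (A1) on the closed Euclidean unit ball of $\mathbb R^n$, and every $\varepsilon>0$, the map $\mathcal S_\varepsilon$ has an $(L/\varepsilon)$-Lipschitz selection.*

*If (L) holds, then $Y$ has type 2. If $Y$ is a Banach lattice, then (L) holds if and only if $Y$ has type 2.*

*Proof* A Banach lattice of type 2 has an equivalent norm with modulus of smoothness of power type 2 [13, Sect. 1.f], and hence has Markov type 2. Theorem 3.1 with $\sigma=V=\varepsilon$ then gives (L).

Conversely, let $Y$ be any Banach space with (L). Suppose that $y_1,\dots,y_k\in Y$ satisfy $\|z\|_1\le\|\sum z_iy_i\|\le2\|z\|_1$ for all $z\in\mathbb R^k$. To the parameter $\sum\xi_iy_i/\sqrt k$ assign the objective $\|x-\xi/\sqrt k\|_1$, and take $\varepsilon=\sqrt k/2$. Lemma 2.2 gives $1/\sqrt k\le(2L/\sqrt k)(4/\sqrt k)$, so $k\le64L^2$. It now suffices to prove that $Y^*$ has cotype 2.

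Let $\phi_1,\dots,\phi_n\in Y^*$ satisfy $\sum\|\phi_i\|^2=1$. Choose $y_i\in Y$ with $\|y_i\|=\|\phi_i\|$ and $\phi_i(y_i)\ge\|\phi_i\|^2/2$. For $z\in\mathbb R^n$, write $y_z:=\sum z_iy_i$ and $\phi_z:=\sum z_i\phi_i$. Take a polar decomposition $(\phi_i(y_j))_{i,j}=UB$, with $U$ orthogonal and $B$ positive semidefinite. Then

$$\beta:=\operatorname{tr}B\ge1/2,\qquad\phi_{U\xi}(y_z)=\langle\xi,Bz\rangle.$$

Let $\Omega$ be the ball of radius $R:=5\sqrt\beta$ in the range of $B$, and put

$$f_p(x):=\min\{\|p-y_z\|\mid B^{1/2}z=x\}.$$

These functions are convex and satisfy (A1). Take $\varepsilon:=20L$. After rescaling the ball, (L) gives a selection of $\mathcal S_\varepsilon$ with Lipschitz constant $LR/\varepsilon=\sqrt\beta/4$.

For a random sign vector $\xi$, let $s$ be the value of this selection at $p=y_\xi$, and put $w:=B^{1/2}\xi$. Reversing the $i$th sign shows that $\|\mathbb E\,\xi_is\|\le\sqrt\beta\,\|y_i\|/4$. Hence

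$$\mathbb E\langle w,s\rangle=\sum_i\langle B^{1/2}e_i,\mathbb E\,\xi_is\rangle\le\beta/4 .$$

If $\|w\|\le R$, the optimal value at $y_\xi$ is zero. Then $s=B^{1/2}z$ for some $z$ with $\|y_{\xi-z}\|\le\varepsilon$, and

$$\langle w,w-s\rangle=\phi_{U\xi}(y_{\xi-z})\le\varepsilon\|\phi_{U\xi}\|.$$

If $\|w\|>R$, then $\langle w,w-s\rangle\le2\|w\|^4/R^2$. Since $\mathbb E\|w\|^2=\beta$ and $\mathbb E\|w\|^4\le3\beta^2$, we conclude that

$$\tfrac34\beta\le\varepsilon\,\mathbb E\|\phi_{U\xi}\|+\tfrac6{25}\beta.$$

Thus $\mathbb E\|\phi_{U\xi}\|\ge1/(80L)$. For a standard Gaussian vector $G$, Jensen's inequality and rotation invariance give $\mathbb E\|\phi_{U\xi}\|\le\sqrt{\pi/2}\;\mathbb E\|\phi_G\|$. Therefore $Y^*$ has cotype 2. □

In particular, $L^r[0,1]$ has property (L) exactly when $2\le r<\infty$. The space of continuous functions on an infinite compact metric space does not have it.

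## 4 Application to Linear Semi-Infinite Optimization Problems

Let $T$ be a compact metric space with at least two points, and let $\Omega$ be the closed Euclidean unit ball of $\mathbb R^n$, $n\ge2$. As in [11, Sect. 4], the parameter is a triple $p=(c,a,b)$, where $c\in\mathbb R^n$ and the maps $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$ are continuous. It defines the problem

$$(\mathrm{LSI})_p:\quad\min\langle c,x\rangle\quad\text{subject to }x\in\Omega,\ \ \langle a(t),x\rangle\le b(t)\ \ \forall t\in T.$$

Assumption (A1) holds for the uniform norm

$$\|p\|:=\max\Big\{\|c\|,\ \max_{t\in T}\big(\|a(t)\|+|b(t)|\big)\Big\}.$$

For $0<\sigma\le1/2$, let $P_\sigma$ consist of the triples with $\|c\|\le1$ for which some point of $\Omega$ satisfies all constraints with slack at least $\sigma$. On $P_\sigma$, (A2) holds with $V=2$, and $D_\varepsilon\le2$.

**Theorem 4.1** *Let $0<\varepsilon\le1/4$ and $0<\sigma\le1/2$.*

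(i) *Let $L^*$ be the infimum of the Lipschitz constants, for the uniform norm, of selections of $\mathcal S_\varepsilon$ on $P_\sigma$. There are absolute constants $c_1,c_2>0$ such that*

$$c_1\frac{\sqrt{\min\{n,\log|T|\}}}{\varepsilon}\le L^*\le c_2\frac{\sqrt{\min\{n,\log|T|\}}}{\sigma\varepsilon}.$$

(ii) *Let $T=[0,1]^m$ and $\alpha>m/2$. Restrict $P_\sigma$ to the Sobolev space $\mathbb R^n\times H^\alpha(T)^n\times H^\alpha(T)$, equipped with its Hilbert norm. Then $\mathcal S_\varepsilon$ has a selection with Lipschitz constant $C(m,\alpha)/(\sigma\varepsilon)$, independent of $n$.*

*Proof* (i) The Steiner point of a nonempty compact convex set $W\subset\mathbb R^n$ is $\mathbb E[G\max_{x\in W}\langle G,x\rangle]$, where $G$ is standard Gaussian. It belongs to $W$ and is $\sqrt n$-Lipschitz for the Hausdorff distance [4, 19]. Together with the last assertion of Lemma 2.1, this gives the upper bound with $\sqrt n$.

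If $T$ is finite, put $r:=2+\log|T|$. The uniform norm is equivalent, with distortion at most $\sqrt2\,e$, to an $\ell_r$-sum of $|T|+1$ Euclidean norms. That sum embeds isometrically in $L^r$. Hence $M=O(\sqrt{\log|T|})$, and Theorem 3.1 gives the upper bound with $\sqrt{\log|T|}$.

For the lower bound, let $k:=\min\{n-1,\lfloor\log_2|T|\rfloor\}$. Denote the first $k+1$ variables by $(x,z)\in\mathbb R^k\times\mathbb R$. For $\xi\in\{-1,1\}^k$, minimize $z$ over $\Omega$ subject to

$$\frac{2\varepsilon}{\sqrt k}\langle\zeta,x\rangle-z\le\frac{2\varepsilon}{k}\langle\zeta,\xi\rangle\qquad\text{for all }\zeta\in\{-1,1\}^k.$$

Place these $2^k$ constraints at distinct points of $T$. Extend them continuously to $T$ by taking convex combinations with the constraint $0\le1$, using fixed bump functions with disjoint supports. This changes neither the feasible sets nor the distances between the parameters.

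The point $(x,z)=(0,1)$ has slack at least $1/2$, so these problems belong to $P_\sigma$. The constraints say that $z\ge(2\varepsilon/\sqrt k)\|x-\xi/\sqrt k\|_1$. Hence the optimal value is zero, and every ε-solution satisfies $\|x-\xi/\sqrt k\|_1\le\sqrt k/2$. Reversing one sign of $\xi$ moves the parameter by $4\varepsilon/k$. Lemma 2.2 yields $L^*\ge\sqrt k/(4\varepsilon)$.

(ii) Apply the Sobolev embedding to each coordinate and sum the squares. This bounds the uniform norm by a multiple of the Hilbert norm, with a factor depending only on $m$ and $\alpha$. After rescaling the metric by this factor, Theorem 3.1 applies with $K=M=1$. □

The lower bound perturbs only the right-hand side. So, for a fixed Slater margin, perturbing the whole triple $(c,a,b)$ costs no more, up to a constant factor, than perturbing $b$ alone in the worst case.

## 5 Concluding Remarks

For Lipschitz families of convex programs in a Hilbert space, over a parameter space of Markov type 2, a uniform Slater condition and a bound on the diameters of the ε-solution sets suffice for dimension-free Lipschitz selections of ε-solutions. For exact solutions, a Lipschitz solution map with bounded diameters gives the same conclusion up to a logarithmic factor, which cannot be removed.

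Three questions remain open here. The best exponent of the logarithm in (6) lies between $1/8$ and $1/2$, and we have not determined it. We do not know whether type 2 implies property (L) for every Banach space. Finally, for a finite parameter set the selection of Theorem 3.1 is obtained by solving the convex system (3), but for an infinite set our proof uses compactness and gives no algorithm.
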